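\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}

\title{Unlabelled graphs that remember their latent points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph process places its vertices at the atoms of a point process and joins them conditionally independently. We ask how much of the latent configuration survives when only the isomorphism class of the infinite graph is kept. Consider a Poisson graph process on $\R^d$ with constant density and a non-increasing $C^1$ distance kernel $0<h<1$ such that $h(r)\sim r^{-\beta}$ and $h'(r)\sim-\beta r^{-\beta-1}$, where $\beta>0$. We prove that the isomorphism class determines the \textit{exact} location of every vertex, up to a single isometry, if and only if $\beta\le d-2$. Among such models with $\beta<d$, it always determines the dimension, the exponent and the density, and every isomorphism is an asymptotic isometry. We also describe the opposite extreme. On a homogeneous manifold of infinite volume, a Poisson graph process with a nontrivial non-increasing distance kernel admits a jointly exchangeable adjacency matrix exactly when no power of the kernel is integrable, and its graph is then the Rado graph. Thus, for $0<\beta\le d-2$, the same kernel retains every latent point in Euclidean space and none in hyperbolic space.
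\end{abstract}

\noindent\textbf{Keywords:} Infinite random graphs, random connection models, latent space models, exact recovery, exchangeable arrays, Rado graph

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} Primary 05C80, 60D05; secondary 05C63, 60G09, 60G55.

\section{Introduction}

In the \textit{graph processes} of \citet{RW}, the vertices are the atoms of a locally finite point process, and a connection kernel governs the edges. Formally the model is a random measure, which records the latent locations together with the edges. An observer of the network sees the edges alone. Rinke and Weber show that bounded restrictions of Poisson graph processes have exchangeable adjacency matrices, whereas the threshold model on an infinite-volume manifold has no exchangeable enumeration. They suggest general distance kernels, and inference about the latent geometry, as subjects for further study.

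These themes meet in one question. Suppose that we are given the entire infinite graph, but without locations and without labels. \textit{What does it remember about its latent points?}

One possible answer is that it remembers nothing, because almost all realisations are isomorphic. The opposite answer, that it remembers every point exactly, looks implausible. The density is fixed, so each bounded region contains finitely many vertices and finitely many noisy edges. Exact information about a vertex can only come from infinitely many long edges. But when all degrees are infinite and the enumeration is arbitrary, there is no evident way to tell long edges from short ones, or to average over them.

We show that both answers occur. For kernels with tail $r^{-\beta}$ on $\R^d$, exact recovery holds precisely for $\beta\le d-2$. This is the threshold that Kakutani's theorem gives for locating \textit{one} vertex when all other locations and all labels are known. Withholding all of that information therefore does not move the threshold, and recovery persists at the critical value.

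\subsection{Contributions}

A \textit{power-law model} is a Poisson graph process on $\R^d$ with constant density $\delta$ and a non-increasing $C^1$ kernel $0<h<1$ satisfying $h(r)\sim r^{-\beta}$ and $h'(r)\sim-\beta r^{-\beta-1}$ for some $\beta>0$.

\begin{enumerate}[label=(\roman*)]
\item \textbf{Global exchangeability.} On every homogeneous manifold of infinite volume we determine the non-increasing distance kernels for which the Poisson graph process has a jointly exchangeable adjacency matrix. Apart from the empty and the complete graph, this happens exactly when no power of the kernel is integrable. The graph is then the Rado graph (Theorem~\ref{ThmRado}).

\item \textbf{Asymptotic isometry.} Two power-law models, each with exponent smaller than its dimension, can produce isomorphic graphs only if their dimensions, exponents and densities agree. On the ball of radius $R$, every isomorphism is then uniformly within $o(R)$ of an orthogonal map. Independent realisations are almost surely not isomorphic (Theorem~\ref{ThmCoarse}).

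\item \textbf{A sharp threshold for exact recovery.} This is the main result (Theorem~\ref{ThmExact}). If in (ii) we have $\beta\le d-2$, then every isomorphism is the restriction of an isometry of $\R^d$, and the two kernels coincide. If $\beta>d-2$, then two copies of a power-law model can be coupled so that their graphs are isomorphic while their vertex sets are almost surely not congruent.
\end{enumerate}

\subsection{Literature}

\citet{ER} observed that independent edges of constant probability produce a single countable graph up to isomorphism. \citet{AFP} characterised the countable structures whose isomorphism class carries an exchangeable law. The obstruction in Theorem~\ref{ThmRado}, a finite nonempty common neighbourhood, is a simple instance of theirs. \citet{CSW} characterised the sequences of probabilities that can be assigned to the edges so as to produce the Rado graph; see also \citet{KSW}. Theorem~\ref{ThmRado} is an elementary geometric counterpart of these results.

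The closest precedents for our main theorem concern \textit{dense} vertex sets and edges of bounded length. In the model of \citet{BJ}, the isomorphism class may or may not be deterministic, depending on the metric. \citet{BBGLW} settled this for finite-dimensional normed spaces. On a circle of irrational length greater than two, \citet{AS} proved that the graph determines its vertex set up to isometry, and we follow their formulation in terms of arbitrary couplings. These arguments use vertices arbitrarily close to any prescribed point, which a locally finite process does not provide.

For finite samples from compact manifolds, \citet{HJM24,HJM25} reconstruct the latent geometry approximately as the number of points grows, and \citet{DGM} prove Gromov--Hausdorff convergence of the giant component. Here the density stays fixed, no observation window is given, and the recovery is exact. Lattice models with non-summable power-law edge probabilities have been studied for their diameter \citep{BKPS} and their first-order properties \citep{Shelah}. We know of no earlier result that recovers a locally finite configuration from the isomorphism class of such a graph.

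Several of our tools are borrowed. We build finite windows by a variant of bootstrap percolation \citep{CLR} and compare embeddings in the cut norm \citep{Lovasz}. Removing exceptional vertices by expansion, and refining a rough estimate with withheld edges, are familiar from planted models \citep{AK,ABH}. The impossibility result is an application of the dichotomy of \citet{Kakutani}.

\subsection{Outline}

Section~\ref{SecModel} fixes the model and treats global exchangeability. Section~\ref{SecCoarse} shows that isomorphisms are asymptotic isometries. Section~\ref{SecExact} estimates individual distances from the abstract graph and establishes the threshold $\beta=d-2$. Section~\ref{SecConclusion} concludes. The routine concentration estimates are proved in the appendix.

\section{Graph Processes with Distance Kernels}\label{SecModel}

In this section we recall the model and identify the kernels for which the graph forgets its latent points entirely.

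\subsection{Foundations}

Let $(M,g)$ be a connected homogeneous Riemannian manifold with distance $d_g$ and volume measure $\lambda_g$, where $\lambda_g(M)=\infty$. Fix $o\in M$, and write $V_r$ for the volume of a closed ball of radius $r$. Let $\delta>0$, and let $h:\R_+\to[0,1]$ be non-increasing. The \textit{Poisson graph process} $\xi$ has as its vertex set a Poisson process $X$ of intensity $\delta\lambda_g$. Given $X$, distinct vertices $x,y$ are joined independently with probability $h(d_g(x,y))$. We write $A_{xy}$ for the edge indicators and $G$ for the resulting graph.

The process is \textit{globally exchangeable} if its vertices can be enumerated by $\N$ so that the adjacency matrix is jointly exchangeable. As in \citet{RW}, the probability space is assumed rich enough, so the enumeration may use additional randomness. We use the Mecke equation and the marking theorem as stated in \citet{LP}.

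\begin{definition}\label{DefPower}
A power-law model with parameters $(d,\beta,\delta,h)$, where $\beta>0$, is the Poisson graph process on $\R^d$ with density $\delta$ and a non-increasing $C^1$ kernel $h:\R_+\to(0,1)$ such that
\[
h(r)\sim r^{-\beta}\quad\text{and}\quad h'(r)\sim-\beta r^{-\beta-1}\qquad\text{as }r\to\infty .
\]
\end{definition}

An example is $h(r)=(2+r)^{-\beta}$. A constant factor in the tail can be removed by the scale-invariance theorem of \citet{RW}, so our normalisation only fixes the unit of length. Throughout, $K$ denotes a positive constant that depends on the models and may change between occurrences. Definition~\ref{DefPower} implies
\begin{equation}\label{EqKernel}
K^{-1}(1+r)^{-\beta}\le h(r)\le K(1+r)^{-\beta},\qquad |h'(r)|\le K(1+r)^{-\beta-1}.
\end{equation}

\subsection{Global exchangeability}

The \textit{Rado graph} is the unique countable graph with the following extension property: for any disjoint finite vertex sets $S$ and $T$, some further vertex is adjacent to all of $S$ and to none of $T$.

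\begin{theorem}\label{ThmRado}
Let $\xi$ be a Poisson graph process on $M$ as above. Suppose that $h(r)>0$ for some $r>0$ and that $h(r_0)<1$ for some $r_0$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\xi$ is globally exchangeable.
\item $\int_M h(d_g(o,y))^k\,\lambda_g(dy)=\infty$ for every $k\in\N$.
\item $\liminf_{r\to\infty}\log(1/h(r))/\log V_r=0$.
\item $G$ is almost surely isomorphic to the Rado graph.
\end{enumerate}
\end{theorem}

\begin{proof}
Insert vertices at $x_1,\dots,x_k$ and fix $J\subseteq\{1,\dots,k\}$. The number of other vertices that are adjacent to $x_i$ exactly for $i\in J$ is Poisson with mean
\begin{equation}\label{EqPattern}
\delta\int_M\prod_{i\in J}h(d_g(x_i,y))\prod_{i\notin J}\bigl(1-h(d_g(x_i,y))\bigr)\,\lambda_g(dy).
\end{equation}
If this mean is finite for all choices of the $x_i$, then by the Mecke equation the count is almost surely finite for all $k$-tuples of vertices of $G$. The same holds with ``infinite'' in place of ``finite''.

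(i)$\Rightarrow$(ii). Suppose that the $k$th integral is finite. By H\"older's inequality and homogeneity, \eqref{EqPattern} is finite for $J=\{1,\dots,k\}$. Hence any $k$ vertices have finitely many common neighbours. In a jointly exchangeable matrix, de Finetti's theorem shows that any $k$ vertices almost surely have either no common neighbour or infinitely many. Under (i), the graph would therefore contain no clique on $k+1$ vertices. But a small ball contains such a clique with positive probability.

(ii)$\Rightarrow$(iii). If (iii) fails, then $h(r)^k\le V_r^{-2}$ for some $k$ and all large $r$. Since $\lambda_g\{y:V_{d_g(o,y)}\le v\}\le v$ for every $v>0$, the $k$th integral is finite.

(iii)$\Rightarrow$(iv). Let $x_1,\dots,x_k$ lie within distance $D$ of $o$. Restricting the integral to $D+r_0<d_g(o,y)\le r-D$ bounds \eqref{EqPattern} from below by
\[
\delta\,h(r)^k(1-h(r_0))^k\,(V_{r-D}-V_{D+r_0}).
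\]
In the ball of radius $r-D-\frac12$ about $o$, take a maximal set of points with mutual distances greater than $1$. The balls of radius $\frac12$ about these points are disjoint, and those of radius $D+\frac32$ cover the ball of radius $r$. Thus $V_{r-D}\ge V_rV_{1/2}/V_{D+3/2}$. By (iii), $h(r)^kV_r$ is unbounded. Hence \eqref{EqPattern} is infinite, and $G$ almost surely has the extension property.

(iv)$\Rightarrow$(i). Take an independent graph on $\N$ with i.i.d.\ edges of probability $\frac12$. It is jointly exchangeable and almost surely has the extension property. The back-and-forth construction, always choosing the first admissible vertex in fixed measurable enumerations, gives a measurable isomorphism from this graph to $G$. This is the required enumeration.
\end{proof}

\begin{example}\label{ExHyp}
On $\R^d$, the kernel $h(r)=1/\log(3+r)$ produces the Rado graph, whereas no power-law model is globally exchangeable. On hyperbolic space $\mathbb H^d_\kappa$ with $d\ge2$, we have $\log V_r\sim(d-1)\kappa r$. There the kernel $(2+r)^{-\beta}$ produces the Rado graph for every $\beta>0$.
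\end{example}

\section{Asymptotic Isometry}\label{SecCoarse}

From now on we consider power-law models. Let $B_R$ be the closed ball of radius $R$ about the origin, let $\lambda_d$ be Lebesgue measure, and put $X(R)\coloneqq X\cap B_R$. Objects belonging to a second model carry a tilde.

\begin{theorem}[Asymptotic isometry]\label{ThmCoarse}
Let $\xi$ and $\tilde\xi$ be power-law models with $\beta<d$ and $\tilde\beta<\tilde d$, coupled in any way. Almost surely, the following holds for every isomorphism $\phi:G\to\tilde G$. We have $(d,\beta,\delta)=(\tilde d,\tilde\beta,\tilde\delta)$, and there are orthogonal maps $O_R$ such that
\begin{equation}\label{EqCoarse}
\max_{x\in X(R)}|\phi(x)-O_Rx|=o(R)\qquad\text{as }R\to\infty .
\end{equation}
If $\xi$ and $\tilde\xi$ are independent, then almost surely no isomorphism exists.
\end{theorem}

An isomorphism may depend on all the edges. We therefore first list almost sure properties of a single realisation, and then argue deterministically.

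\subsection{Typical realisations}

For finite $S,T\subseteq X$, set
\[
e(S,T)\coloneqq\sum_{\substack{x\in S,\,y\in T\\x\ne y}}A_{xy},\qquad
\bar e(S,T)\coloneqq\sum_{\substack{x\in S,\,y\in T\\x\ne y}}h(|x-y|).
\]
We write $e(y,T)$ and $\bar e(y,T)$ when $S=\{y\}$.

\begin{lemma}\label{LemTypical}
For every power-law model there are integers $m,C\ge2$ such that the following holds almost surely. The counting measure of $X/R$, multiplied by $R^{-d}$, converges vaguely to $\delta\lambda_d$ as $R\to\infty$. Moreover, for all large integers $\rho$, with $L\coloneqq\log^2\rho$:
\begin{enumerate}[label=(\roman*)]
\item every ball $Q\subseteq B_\rho$ of radius at least $L$ satisfies $\frac12\delta\lambda_d(Q)\le|X\cap Q|\le2\delta\lambda_d(Q)$;
\item if $y\in X(\rho)$ and $T=X(\rho)\cap Q$ for a closed ball $Q$, then $|e(y,T)-\bar e(y,T)|\le\frac12\bar e(y,T)+L$;
\item if $S,T\subseteq X(\rho)$ and $D\coloneqq(|S|+|T|)L$, then $|e(S,T)-\bar e(S,T)|\le\sqrt{D\,\bar e(S,T)}+D$;
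\item every vertex with at least $m$ neighbours in $X(\rho)$ lies in $X(\rho^C)$.
\end{enumerate}
\end{lemma}

The proof is given in the appendix. We call a realisation with these properties \textit{typical}, and record two consequences. Fix $0<s<d$. For large $R$, all $y\in B_{2R}$ and all $T\subseteq X(2R)$,
\begin{equation}\label{EqPotential}
\sum_{x\in T}(1+|x-y|)^{-s}\le K_s\bigl(|T|^{1-s/d}+\log^{2d}R\bigr).
\end{equation}
Indeed, by (i) with $\rho=\lceil6R\rceil$, the $k$th nearest point of $T$ is at distance at least $K^{-1}k^{1/d}$ from $y$ once $k>K\log^{2d}R$. If $\beta<d$, then \eqref{EqKernel}, \eqref{EqPotential} and (iii) give
\begin{equation}\label{EqDiscrepancy}
\bar e(X(2R),X(2R))\asymp R^{2d-\beta},\qquad
\max_{S,T\subseteq X(2R)}|e(S,T)-\bar e(S,T)|=o(R^{2d-\beta}).
\end{equation}

Since $0<h<1$, every finite graph occurs somewhere in $\tilde G$. The next lemma prevents an isomorphism from sending $X(R)$ to a remote, atypical place.

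\begin{lemma}\label{LemReach}
Let $\phi:G\to\tilde G$ be an isomorphism between typical realisations, where $\beta<d$. Let $\rho(R)$ be the least integer such that $\phi(X(R))\subseteq\tilde X(\rho(R))$. Then $\log\rho(R)=O(\log^KR)$.
\end{lemma}

\begin{proof}
Fix $\sigma\in(1,d/\beta)$. For large $R$, every $y\in X(R^\sigma)$ satisfies
\[
\bar e(y,X(R))\ge(|X(R)|-1)\,h(2R^\sigma)\ge K^{-1}R^{d-\sigma\beta}.
\]
By Lemma~\ref{LemTypical}(ii), $y$ has at least $\tilde m$ neighbours in $X(R)$. Hence $\phi(y)$ has at least $\tilde m$ neighbours in $\tilde X(\rho(R))$. As $\rho(R)\to\infty$, Lemma~\ref{LemTypical}(iv) yields $\rho(R^\sigma)\le\rho(R)^{\tilde C}$ for all large $R$. Iteration proves the claim with $K=\log\tilde C/\log\sigma$.
\end{proof}

\subsection{Comparison of two embeddings}

Two embeddings that predict the same edge counts between all pairs of sets must nearly agree on most vertices.

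\begin{lemma}\label{LemMatching}
Let $h$ and $\tilde h$ be kernels as in Definition~\ref{DefPower}. Along a sequence $R\to\infty$, let $V\subseteq B_{R+o(R)}\subseteq\R^d$ be finite sets such that the counting measure of $V/R$, multiplied by $R^{-d}$, converges weakly to $\delta\lambda_d|_{B_1}$. Suppose that maps $\chi:V\to\R^{\tilde d}$ satisfy
\begin{equation}\label{EqCut}
\max_{S,T\subseteq V}\Bigl|\sum_{\substack{x\in S,\,y\in T\\x\ne y}}\bigl(h(|x-y|)-\tilde h(|\chi(x)-\chi(y)|)\bigr)\Bigr|=o(R^{2d-\beta}).
\end{equation}
Then $\beta\le\tilde\beta$. If $\beta=\tilde\beta$, then $d\le\tilde d$, and there are affine isometric embeddings $I=I_R:\R^d\to\R^{\tilde d}$ such that
\begin{equation}\label{EqInMeasure}
\sum_{x\in V}\min\{1,|\chi(x)-Ix|/R\}=o(R^d).
\end{equation}
\end{lemma}

\begin{proof}
Put $\tilde R\coloneqq R^{\beta/\tilde\beta}$, and let $t$ be a coordinatewise median of the points $\chi(x)$, $x\in V$. Fix a coordinate and $\varepsilon\in(0,\frac12)$. Let $S$ and $T$ consist of the $\lfloor\varepsilon|V|\rfloor$ points with the smallest and the largest values of that coordinate of $\chi$, and let $u\ge0$ be the gap between the two groups. By \eqref{EqCut} and monotonicity,
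\[
\tilde h(u)\ge h(3R)-o(R^{-\beta}).
\]
Thus $u\le K\tilde R$ eventually, with $K$ independent of $\varepsilon$. It follows that the measures $\pi_R$, which give mass $R^{-d}$ to each point
\[
\bigl(x/R,\ (\chi(x)-t)/\tilde R\bigr),\qquad x\in V,
\]
are tight. Every subsequential limit $\pi$ has compact support and first marginal $\delta\lambda_d|_{B_1}$.

Take $(p,p')$ and $(q,q')$ in the support of $\pi$, with $p\ne q$. For small $\eta>0$, let $S$ and $T$ be the sets of $x\in V$ whose atoms lie within distance $\eta$ of these two points. Along the subsequence, they are disjoint and have size of order $R^d$. Dividing \eqref{EqCut} by $|S||T|R^{-\beta}$ and passing to the limit gives
\[
(|p'-q'|+2\eta)^{-\tilde\beta}\le(|p-q|-2\eta)^{-\beta}.
\]
In particular $p'\ne q'$. For small $\eta$ we then obtain in the same way
\[
(|p-q|+2\eta)^{-\beta}\le(|p'-q'|-2\eta)^{-\tilde\beta}.
\]
Hence $|p'-q'|=|p-q|^{\beta/\tilde\beta}$. The support projects onto $B_1$, and letting $q\to p$ shows that only one $p'$ lies above each $p$. So the support is the graph of a map $f:B_1\to\R^{\tilde d}$ with $|f(p)-f(q)|=|p-q|^{\beta/\tilde\beta}$.

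The triangle inequality for two points and their midpoint forces $\beta\le\tilde\beta$. If equality holds, then $f$ preserves distances and extends to an affine isometric embedding, so $d\le\tilde d$. Weak convergence gives \eqref{EqInMeasure} along the subsequence, with $Ix=t+Rf(x/R)$. Every subsequence has a further subsequence of this kind, so the infimum over $I$ of the sum in \eqref{EqInMeasure} is $o(R^d)$ along the whole sequence.
\end{proof}

\subsection{From most vertices to all vertices}

\begin{proof}[Proof of Theorem~\ref{ThmCoarse}]
Under any coupling, both realisations are almost surely typical. Fix such realisations and an isomorphism $\phi$. By Lemma~\ref{LemReach}, we can choose integers $\rho\ge12R$ such that $\phi(X(2R))\subseteq\tilde X(\rho/2)$ and $L=\log^2\rho=R^{o(1)}$. We apply Lemma~\ref{LemTypical} to both graphs with this $\rho$.

\textit{Step 1: most vertices.} Let $S,T\subseteq X(2R)$, and let $\mu$ be the sum of $\tilde h(|\phi(x)-\phi(y)|)$ over $x\in S$, $y\in T$, $x\ne y$. Since $\phi$ preserves edge counts, Lemma~\ref{LemTypical}(iii) for $\tilde G$ gives
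\[
|e(S,T)-\mu|\le\sqrt{D\mu}+D,\qquad D\le R^{d+o(1)}.
\]
Hence $\mu\le2e(S,T)+3D=O(R^{2d-\beta})$, and so $|e(S,T)-\mu|=o(R^{2d-\beta})$ uniformly in $S$ and $T$. Together with \eqref{EqDiscrepancy}, this verifies \eqref{EqCut} at radius $2R$ for $V=X(2R)$ and $\chi=\phi$. Applying Lemma~\ref{LemMatching} to $\phi$ and to $\phi^{-1}$, we find first $\beta=\tilde\beta$ and then $d=\tilde d$. We also obtain isometries $I$, depending on $R$, for which the sets
\[
N(\eta,s)\coloneqq\{x\in X(sR):|\phi(x)-Ix|>\eta R\}
\]
have size $o(R^d)$ for all fixed $\eta>0$ and $s\le2$. In particular, some $x\in X(2R)$ has $|\phi(x)-Ix|\le R$, so $I(B_{2R})\subseteq B_{\rho/2+5R}$.

\textit{Step 2: the exceptional sets shrink.} We claim that there is $\kappa\in(0,\frac14)$, depending only on the models, with the following property. For fixed $\eta\in(0,1)$ and $s\ge1$ with $s+\kappa\eta\le2$, and all large $R$,
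\begin{equation}\label{EqShrink}
|N(\eta,s)|\le R^{-(d-\beta)/2}\,|N(\kappa\eta,s+\kappa\eta)|.
\end{equation}
Denote the sets on the left and right by $S$ and $T$. Put $r\coloneqq\kappa\eta R$, and let $y\in S$. By Lemma~\ref{LemTypical}(i) and (ii), $y$ has at least $K^{-1}r^{d-\beta}$ neighbours within distance $r$. Those outside $T$ are mapped by $\phi$ into the ball of radius $2r$ about $Iy$. This ball lies in $B_\rho$, at distance at least $\eta R/2$ from $\phi(y)$. By (i) and (ii) for $\tilde G$, it contains at most
\[
Kr^d(\eta R)^{-\beta}=K\kappa^\beta r^{d-\beta}
\]
neighbours of $\phi(y)$. Here $K$ depends on neither $\kappa$ nor $\eta$, so we may choose $\kappa$ with $K\kappa^\beta\le1/(2K)$. Then
\[
e(S,T)\ge|S|\,r^{d-\beta}/(2K).
\]
On the other hand, $|T|=o(R^d)$. So \eqref{EqPotential} and Lemma~\ref{LemTypical}(iii) give
\[
e(S,T)\le2\bar e(S,T)+2(|S|+|T|)L\le|S|\,o(R^{d-\beta})+2|T|L.
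\]
Comparing the two bounds proves \eqref{EqShrink}.

\textit{Step 3: all vertices.} Fix $\eta\in(0,1)$. Starting from $N(\eta,1)$, apply \eqref{EqShrink} a fixed number $k>2d/(d-\beta)$ of times. The second parameter stays below $2$ because $\kappa<\frac14$. Thus $N(\eta,1)$ is empty for large $R$. Since $\eta$ was arbitrary, $\max_{x\in X(R)}|\phi(x)-Ix|=o(R)$. Evaluating at one fixed vertex shows that $|I0|=o(R)$, so \eqref{EqCoarse} holds with $O_R$ the linear part of $I$. In particular, $\phi$ injects $X(R)$ into $\tilde X(R+o(R))$, whence $\delta\le\tilde\delta$. By symmetry, $\delta=\tilde\delta$.

\textit{Step 4: independent models.} Condition on a typical $\xi$ and on $\tilde X$, and put $\rho'\coloneqq\exp(R^{(d-\beta)/2})$. There are at most $\exp(O(R^{d+(d-\beta)/2}))$ injections of $X(R)$ into $\tilde X(\rho')$. By \eqref{EqDiscrepancy}, each sends all edges to edges with probability at most
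\[
\tilde h(0)^{e(X(R),X(R))/2}\le\exp(-K^{-1}R^{2d-\beta}).
\]
The probability that some injection does so therefore tends to zero. By Lemma~\ref{LemReach}, an isomorphism would provide such an injection for every large $R$.
\end{proof}

\section{Exact Recovery}\label{SecExact}

We now pass from errors of order $o(R)$ to no error at all. Enumerate the vertices $X_1,X_2,\dots$ by increasing norm.

\begin{theorem}[Exact recovery]\label{ThmExact}
Let $\xi$ be a power-law model with parameters $(d,\beta,\delta,h)$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\beta\le d-2$. Let $\tilde\xi$ be a power-law model with $\tilde\beta<\tilde d$, coupled with $\xi$ in any way. Almost surely, every isomorphism $G\to\tilde G$ is the restriction of an isometry of $\R^d$, and one can exist only if $(d,\beta,\delta,h)=(\tilde d,\tilde\beta,\tilde\delta,\tilde h)$.
\item Suppose that $\beta>d-2$, and let $n\in\N$. Given the whole adjacency matrix and $(X_i)_{i>n}$, the law of $(X_1,\dots,X_n)$ is almost surely equivalent to Lebesgue measure on $\{|x_1|<\dots<|x_n|<|X_{n+1}|\}$. Consequently, two copies of $\xi$ can be coupled so that almost surely their graphs are isomorphic and their vertex sets are not congruent.
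\end{enumerate}
\end{theorem}

The idea behind (i) is that distant vertices in the direction of $X_a-X_b$ slightly prefer $X_a$ to $X_b$. At distance $R$, the relative size of this preference is only $1/R$. An error $o(1)$ in the estimated directions could overwhelm it if that error were correlated with the edges at $X_a$ and $X_b$. We therefore compute the directions from the graph with these two vertices deleted. The only further input is a finite seed, for which there are countably many choices.

In Sections~\ref{SubWindows} and~\ref{SubDistance}, the parameters $(d,\beta,\delta,h)$ are fixed and $\beta\le d-2$.

\subsection{Canonical windows and charts}\label{SubWindows}

Fix $\sigma\in(1,d/\beta)$. Let $\Gamma$ be any countably infinite graph, let $\Lambda_0$ be a finite set of its vertices, and let $R_0\ge3$ be an integer. Put $R_j\coloneqq R_0^{\sigma^j}$, $\varepsilon_j\coloneqq1/\log R_j$ and $\Lambda_{-1}\coloneqq\emptyset$. Define the \textit{windows}
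\[
\Lambda_{j+1}\coloneqq\Lambda_j\cup\bigl\{y\notin\Lambda_j:\ e(y,\Lambda_j\setminus\Lambda_{j-1})\ge|\Lambda_j\setminus\Lambda_{j-1}|\,h(R_{j+1})\bigr\}.
\]
The construction \textit{fails} if some window is infinite. Otherwise, let $\Psi_j$ be the set of maps $\psi:\Lambda_j\to\Z^d\cap B_{(1+2\varepsilon_j)R_j}$ that minimise
\begin{equation}\label{EqChart}
\max_{S,T\subseteq\Lambda_j}\Bigl|e(S,T)-\sum_{\substack{x\in S,\,y\in T\\x\ne y}}h(|\psi(x)-\psi(y)|)\Bigr|.
\end{equation}
This set is finite and nonempty, and we call its elements \textit{charts}. An isomorphism that matches the seeds $\Lambda_0$ also matches the windows and the sets of charts.

\begin{definition}\label{DefAccurate}
A datum $(a,b,\Lambda_0,R_0)$ consists of distinct indices $a,b\in\N$, a finite set $\Lambda_0$ of other indices, and an integer $R_0\ge3$. Consider a realisation of a power-law model with parameters $d,\beta,\delta$ and any kernel. Apply the construction above, with the fixed kernel $h$, to its graph with $X_a$ and $X_b$ deleted. The datum is accurate if the construction does not fail and, as $j\to\infty$ with $R=R_j$,
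\begin{equation}\label{EqAccurate}
\Lambda_j\subseteq B_{R+o(R)},\qquad|\Lambda_j|\sim\delta\lambda_d(B_R),\qquad
\max_{\psi\in\Psi_j}\min_{O}\sum_{y\in\Lambda_j}|\psi(y)-Oy|=o(R^{d+1}),
\end{equation}
where $O$ ranges over the orthogonal maps.
\end{definition}

\begin{lemma}\label{LemWindows}
Almost surely, for all $a\ne b$ some datum $(a,b,\Lambda_0,R_0)$ is accurate for $\xi$.
\end{lemma}

\begin{proof}
Fix $a,b$ and condition on $X$, for which $|X(r)|\sim\delta\lambda_d(B_r)$. Write $X^\circ(r)\coloneqq X(r)\setminus\{X_a,X_b\}$. Take $R_0$ large and $\Lambda_0=X^\circ(R_0)$. We first show that, with probability tending to one as $R_0\to\infty$,
\begin{equation}\label{EqSandwich}
X^\circ((1-\varepsilon_j)R_j)\subseteq\Lambda_j\subseteq X^\circ((1+\varepsilon_j)R_j)\qquad\text{for all }j\ge0 .
\end{equation}

Suppose that the inclusions hold up to index $j$. Every pair examined so far has an endpoint in $\Lambda_{j-1}$. The pairs between $\Lambda_j\setminus\Lambda_{j-1}$ and the complement of $\Lambda_j$ are therefore still independent, with their original probabilities. Write $R=R_{j+1}$ and $\varepsilon=\varepsilon_{j+1}$, and put
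\[
n\coloneqq|\Lambda_j\setminus\Lambda_{j-1}|\asymp R^{d/\sigma},\qquad\theta\coloneqq nh(R)\asymp R^{d/\sigma-\beta}.
\]
The exponent $d/\sigma-\beta$ is positive, and $\Lambda_j\subseteq B_{\varepsilon R/2}$. For $y\notin\Lambda_j$, let $\mu_y$ be the conditional mean of $e(y,\Lambda_j\setminus\Lambda_{j-1})$. The asymptotics of $h'$ give
\begin{align*}
\mu_y&\ge nh((1-\varepsilon/2)R)\ge(1+\beta\varepsilon/4)\theta&&\text{if }|y|\le(1-\varepsilon)R,\\
\mu_y&\le nh((1+\varepsilon/2)R)\le(1-\beta\varepsilon/4)\theta&&\text{if }|y|>(1+\varepsilon)R.
\end{align*}
By Chernoff's inequality, each such $y$ is misclassified with probability at most $\exp(-\varepsilon^2\theta/K)$. We use this bound for the $O(R^{2d})$ vertices in $B_{R^2}$. If $|y|>R^2$, then $\mu_y\le K\theta|y|^{-\beta/2}$, and $y$ enters $\Lambda_{j+1}$ with probability at most
\[
(\mathrm e\mu_y/\theta)^\theta\le|y|^{-\beta\theta/4}.
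\]
Summing over $y$, the inclusions fail at index $j+1$ with conditional probability at most $1/R_{j+1}$, provided $R_0$ is large. Since $\sum_j1/R_j\to0$ as $R_0\to\infty$, almost surely some $R_0$ satisfies \eqref{EqSandwich}.

Fix such an $R_0$ and a typical realisation, and now write $R=R_j$. The first two conditions in \eqref{EqAccurate} follow from \eqref{EqSandwich}. For large $j$, rounding each vertex to a nearest lattice point is an admissible map. By \eqref{EqKernel}, rounding changes $h(|x-y|)$ by at most $K(1+|x-y|)^{-\beta-1}$. Since $\beta+1<d$, \eqref{EqPotential} shows that these changes sum to $O(R^{2d-\beta-1})$. By \eqref{EqDiscrepancy}, the minimum of \eqref{EqChart} is therefore $o(R^{2d-\beta})$.

Using \eqref{EqDiscrepancy} again, every sequence of charts $\psi\in\Psi_j$ satisfies \eqref{EqCut} with $V=\Lambda_j$ and $\tilde h=h$. Lemma~\ref{LemMatching} provides isometries $I$ satisfying \eqref{EqInMeasure}. If $|I0|\ge\eta R$ along a subsequence, then $I$ would send a positive proportion of $\Lambda_j$ outside $B_{(1+\eta/2)R}$, whereas $\psi$ takes values in $B_{R+o(R)}$. Hence $|I0|=o(R)$, and we may replace $I$ by its linear part $O$. As $|\psi(y)-Oy|\le3R$ for large $j$, the last condition in \eqref{EqAccurate} follows.
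\end{proof}

\subsection{Estimating a distance}\label{SubDistance}

Let $\zeta:\R_+\to[0,1]$ be continuous and not identically zero, with compact support in $(0,1)$. Put
\[
w(p)\coloneqq\zeta(|p|)\frac{p}{|p|^2},\qquad J\coloneqq\int_{\R^d}\zeta(|p|)\,|p|^{-\beta-2}\,dp,
\]
with $w(0)\coloneqq0$. Given a datum, write $A_{ay}$ and $A_{by}$ for the indicators that $y$ is adjacent to $X_a$ and to $X_b$. With $R=R_j$, define
\begin{equation}\label{EqEstimator}
Y_\psi\coloneqq R^{1+\beta-d}\sum_{y\in\Lambda_j}w\bigl(\psi(y)/R\bigr)(A_{ay}-A_{by}),\qquad
Z_j\coloneqq\frac{d}{\delta\beta J}\,\frac1{|\Psi_j|}\sum_{\psi\in\Psi_j}|Y_\psi|.
\end{equation}
Set $Z_j\coloneqq0$ if the construction fails. Because we average over all charts, $Z_j$ is unchanged by any isomorphism that matches the data.

\begin{lemma}\label{LemEstimator}
Consider a power-law model with parameters $d,\beta,\delta$ and any kernel. Fix a datum, and let $H$ be the event that it is accurate. For every $\eta>0$,
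\[
\limsup_{j\to\infty}\Pb\Bigl(H\cap\bigl\{\bigl|Z_j-|X_a-X_b|\bigr|>\eta\bigr\}\Bigr)\le
\begin{cases}
0,&\beta<d-2,\\[2pt]
\dfrac{d}{\eta\beta}\sqrt{\dfrac{2}{\delta J}},&\beta=d-2 .
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $\F$ be generated by $X$ and the edges not incident to $X_a$ or $X_b$. The windows, the charts and $H$ are $\F$-measurable. Given $\F$, the variables $A_{ay}$ and $A_{by}$ are independent, with means that we denote by $p_a(y)$ and $p_b(y)$. Put $v\coloneqq X_a-X_b$. By Definition~\ref{DefPower} and the mean value theorem, as $|y|\to\infty$,
\begin{equation}\label{EqTaylor}
p_a(y)-p_b(y)=\beta\frac{\langle v,y\rangle}{|y|^{\beta+2}}+o(|y|^{-\beta-1}),\qquad p_a(y)+p_b(y)\sim2|y|^{-\beta}.
\end{equation}
In particular, the two quantities are $O((1+|y|)^{-\beta-1})$ and $O((1+|y|)^{-\beta})$.

Work on $H$, and for $\psi\in\Psi_j$ let $O_\psi$ attain the minimum in \eqref{EqAccurate}. All estimates below are uniform in $\psi$. The function $w$ is bounded and uniformly continuous, and it commutes with orthogonal maps. For each $\varepsilon>0$, we therefore have
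\[
|w(\psi(y)/R)-O_\psi w(y/R)|\le\varepsilon
\]
for all but $o(R^d)$ vertices of $\Lambda_j$. Moreover, $\Lambda_j$ and $X(R)$ differ in $o(R^d)$ vertices. For $s\in\{\beta,\beta+1\}$, \eqref{EqPotential} shows that the sum of $(1+|y|)^{-s}$ is $O(R^{d-s})$ over $X(2R)$, and $o(R^{d-s})$ over these exceptional sets. In the two computations below, we may thus replace $w(\psi(y)/R)$ by $O_\psi w(y/R)$ and $\Lambda_j$ by $X(R)$.

The vague convergence in Lemma~\ref{LemTypical} and \eqref{EqTaylor} now give
\[
\E[Y_\psi\mid\F]=\delta\beta\,O_\psi\int\zeta(|p|)\frac{p\,\langle v,p\rangle}{|p|^{\beta+4}}\,dp+o(1)=\frac{\delta\beta J}{d}\,O_\psi v+o(1).
\]
Similarly, using $\zeta^2\le\zeta$,
\begin{align*}
\E\bigl[|Y_\psi-\E[Y_\psi\mid\F]|^2\mid\F\bigr]
&\le R^{2+2\beta-2d}\sum_{y\in\Lambda_j}|w(\psi(y)/R)|^2\bigl(p_a(y)+p_b(y)\bigr)\\
&\le R^{2+\beta-d}\,(2\delta J+o(1)).
\end{align*}
By the triangle and Cauchy--Schwarz inequalities, almost surely on $H$,
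\[
\E\bigl[\,\bigl|Z_j-|v|\bigr|\ \big|\ \F\bigr]\le\frac d\beta\sqrt{\frac{2R^{2+\beta-d}}{\delta J}}+o(1).
\]
The conditional Markov inequality and the reverse Fatou lemma complete the proof.
\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem~\ref{ThmExact}]
(i) By Theorem~\ref{ThmCoarse}, we may assume that $(d,\beta,\delta)=(\tilde d,\tilde\beta,\tilde\delta)$. Fix a sequence of functions $\zeta$ as above that increases to the indicator of $(0,1)$. If $\beta=d-2$, then $J\to\infty$ along this sequence.

Fix a datum $(a,b,\Lambda_0,R_0)$ for $\xi$ and a datum $(\tilde a,\tilde b,\tilde\Lambda_0,R_0)$ for $\tilde\xi$. Let $E$ be the event that both are accurate and that $Z_j=\tilde Z_j$ for all $j$ and all $\zeta$ in the sequence. Lemma~\ref{LemEstimator} concerns each marginal law separately, so it applies under any coupling. It bounds
\[
\Pb\Bigl(E\cap\bigl\{\bigl||X_a-X_b|-|\tilde X_{\tilde a}-\tilde X_{\tilde b}|\bigr|>2\eta\bigr\}\Bigr)
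\]
by zero if $\beta<d-2$, and by $K/(\eta\sqrt J)$ for every $\zeta$ in the sequence if $\beta=d-2$. In both cases the two distances agree almost surely on $E$. There are countably many pairs of data, so this holds for all of them outside a single null set.

Take a realisation outside this null set and those of Theorem~\ref{ThmCoarse} and Lemma~\ref{LemWindows}. Let $\phi$ be an isomorphism, and let $a\ne b$. Choose an accurate datum $(a,b,\Lambda_0,R_0)$ for $\xi$, and transport it to $\tilde\xi$ by $\phi$. The new windows are the sets $\phi(\Lambda_j)$, and the new charts are the maps $\psi\circ\phi^{-1}$. By \eqref{EqCoarse} at radius $2R_j$, they satisfy \eqref{EqAccurate}. The transported datum is therefore accurate, and it gives the same statistics \eqref{EqEstimator}. So $E$ occurs for this pair of data, and
\[
|\phi(X_a)-\phi(X_b)|=|X_a-X_b|.
\]
As $a$ and $b$ were arbitrary, $\phi$ preserves all distances and extends to an isometry of $\R^d$.

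It remains to identify the kernels. For rational $r>0$, count the ordered adjacent pairs $(x,y)$ with $x\in X(R)$ and $|x-y|\le r$. By the Mecke equation, this count has mean $\delta^2\lambda_d(B_R)\int_{B_r}h(|z|)\,dz$ and variance $O(R^d)$. Since $d\ge3$, Chebyshev's inequality and the Borel--Cantelli lemma show that its ratio to the mean tends to one almost surely along integer $R$. The limit is unaffected by moving the centre of the windows. An isometric isomorphism therefore forces $\int_{B_r}h(|z|)\,dz=\int_{B_r}\tilde h(|z|)\,dz$ for all rational $r$, and $h=\tilde h$ by continuity.

(ii) By the theorem of \citet{Kakutani}, two products of Bernoulli laws with parameters $p_i,q_i\in(0,1)$ are equivalent if
\[
\sum_i\Bigl[(\sqrt{p_i}-\sqrt{q_i})^2+(\sqrt{1-p_i}-\sqrt{1-q_i})^2\Bigr]<\infty .
\]
Condition on $(X_i)_{i>n}$. The law $\pi$ of $(X_1,\dots,X_n)$ is then uniform on the stated region. Let $P_x$ be the law of the adjacency matrix when these $n$ points take the value $x$. For two values $x$ and $x'$, \eqref{EqKernel} and $h(0)<1$ bound Kakutani's series by a constant multiple of
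\[
1+\sum_{i>n}(1+|X_i|)^{-\beta-2}.
\]
This is almost surely finite because $\beta+2>d$. Hence all the laws $P_x$ are equivalent. By Fubini's theorem, the joint law $\pi(dx)P_x(dA)$ is equivalent to $\pi\otimes P_{x'}$ for any fixed $x'$, and so has a positive density with respect to it. The conditional law of $x$ given $A$ is therefore equivalent to $\pi$.

Finally, take $n=1$ and resample $X_1$ from this conditional law, keeping the matrix and all other points. The result is a copy of $\xi$ with the same adjacency matrix. Given $\xi$, the new point has a density. Its distance to $X_2$ is thus almost surely different from each of the countably many distances within $X$, and the two vertex sets are not congruent.
\end{proof}

\section{Conclusion}\label{SecConclusion}

The information in the isomorphism class of a graph process depends on the tail of the kernel relative to the volume growth, and the dependence is not monotone. As Table~\ref{Tab} shows, a heavier Euclidean tail first makes the latent points exactly recoverable, and a tail heavier than every power erases them.

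\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Space & Kernel & Globally exchangeable & Locations determined\\
\midrule
$\R^d$ & power law, $\beta\ge d$ & No & not exactly\\
$\R^d$ & power law, $d-2<\beta<d$ & No & up to $o(R)$, not exactly\\
$\R^d$ & power law, $\beta\le d-2$ & No & exactly, up to isometry\\
$\R^d$ & $1/\log(3+r)$ & Yes & not at all (Rado graph)\\
$\mathbb H^d_\kappa$, $d\ge2$ & $(2+r)^{-\beta}$ & Yes & not at all (Rado graph)\\
\bottomrule
\end{tabular}
\caption{What the unlabelled graph retains. Throughout $\beta>0$, power laws are as in Definition~\ref{DefPower}, and ``up to $o(R)$'' is meant in the sense of \eqref{EqCoarse}.}
\label{Tab}
\end{table}

Three questions remain open here. For $d-2<\beta<d$ we have not determined the true order of the error in \eqref{EqCoarse}. Our large-scale argument does not cover $\beta=d$, where the degrees are still infinite. In hyperbolic space, Theorem~\ref{ThmRado} shows that exponentially decaying kernels do not produce the Rado graph, but we do not know for which rates they permit exact recovery.

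\begin{thebibliography}{99}\small

\bibitem[Abbe et~al.(2016)]{ABH} Abbe, E., Bandeira, A.~S. and Hall, G. (2016). Exact recovery in the stochastic block model. \textit{IEEE Trans. Inform. Theory} 62, 471--487.

\bibitem[Ackerman et~al.(2016)]{AFP} Ackerman, N., Freer, C. and Patel, R. (2016). Invariant measures concentrated on countable structures. \textit{Forum Math. Sigma} 4, e17.

\bibitem[Alon and Kahale(1997)]{AK} Alon, N. and Kahale, N. (1997). A spectral technique for coloring random 3-colorable graphs. \textit{SIAM J. Comput.} 26, 1733--1748.

\bibitem[Angel and Spinka(2021)]{AS} Angel, O. and Spinka, Y. (2021). Geometric random graphs on circles. arXiv:1912.06770.

\bibitem[Balister et~al.(2018)]{BBGLW} Balister, P., Bollob\'as, B., Gunderson, K., Leader, I. and Walters, M. (2018). Random geometric graphs and isometries of normed spaces. \textit{Trans. Amer. Math. Soc.} 370, 7361--7389.

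\bibitem[Benjamini et~al.(2004)]{BKPS} Benjamini, I., Kesten, H., Peres, Y. and Schramm, O. (2004). Geometry of the uniform spanning forest: transitions in dimensions $4,8,12,\dots$ \textit{Ann. of Math.} 160, 465--491.

\bibitem[Bonato and Janssen(2011)]{BJ} Bonato, A. and Janssen, J. (2011). Infinite random geometric graphs. \textit{Ann. Comb.} 15, 597--617.

\bibitem[Chalupa et~al.(1979)]{CLR} Chalupa, J., Leath, P.~L. and Reich, G.~R. (1979). Bootstrap percolation on a Bethe lattice. \textit{J. Phys. C} 12, L31--L35.

\bibitem[Coregliano et~al.(2024)]{CSW} Coregliano, L.~N., Swaczyna, J. and Widz, A. (2024). How to get the random graph with non-uniform probabilities? arXiv:2405.16142.

\bibitem[Dubin et~al.(2026)]{DGM} Dubin, K., Gorski, C. and Michelen, M. (2026). The geometry of the giant component of random geometric graphs. arXiv:2606.01627.

\bibitem[Erd\H{o}s and R\'enyi(1963)]{ER} Erd\H{o}s, P. and R\'enyi, A. (1963). Asymmetric graphs. \textit{Acta Math. Acad. Sci. Hungar.} 14, 295--315.

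\bibitem[Huang et~al.(2024)]{HJM24} Huang, H., Jiradilok, P. and Mossel, E. (2024). Reconstructing the geometry of random geometric graphs. arXiv:2402.09591.

\bibitem[Huang et~al.(2025)]{HJM25} Huang, H., Jiradilok, P. and Mossel, E. (2025). Reconstructing Riemannian metrics from random geometric graphs. arXiv:2511.05434.

\bibitem[Kakutani(1948)]{Kakutani} Kakutani, S. (1948). On equivalence of infinite product measures. \textit{Ann. of Math.} 49, 214--224.

\bibitem[Kostana et~al.(2026)]{KSW} Kostana, Z., Swaczyna, J. and Widz, A. (2026). Infinite random graphs. arXiv:2601.16013.

\bibitem[Last and Penrose(2017)]{LP} Last, G. and Penrose, M. (2017). \textit{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Lov\'asz(2012)]{Lovasz} Lov\'asz, L. (2012). \textit{Large Networks and Graph Limits}. American Mathematical Society.

\bibitem[Rinke and Weber(2026)]{RW} Rinke, L.-R. and Weber, S. (2026). Boundedly exchangeable graphs. arXiv:2608.19065.

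\bibitem[Shelah(2002)]{Shelah} Shelah, S. (2002). Zero-one laws for graphs with edge probabilities decaying with distance. Part I. \textit{Fund. Math.} 175, 195--239.

\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma~\ref{LemTypical}}

\begin{proof}
The vague convergence is the strong law of large numbers for the Poisson process. For (i)--(iv), it suffices by the Borel--Cantelli lemma to find failure probabilities that are summable in $\rho$.

For (i), each ball in question lies between two balls with centres in $\Z^d$ and integer radii that differ from its own by $O(1)$. Only polynomially many such balls are needed. By the Chernoff bound for Poisson variables, each of their counts deviates from its mean by more than a quarter of that mean with probability at most $2\exp(-L^d/K)$. A union bound proves (i).

For (ii) and (iii), condition on $X$, for which $|X(\rho)|=O(\rho^d)$. Then $e(S,T)$ is a sum of independent variables with values in $[0,2]$. Its mean is $\bar e(S,T)$ and its variance is at most $2\bar e(S,T)$. For every $D>0$, Bernstein's inequality gives
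\begin{equation}\label{EqBernstein}
\Pb\Bigl(|e(S,T)-\bar e(S,T)|>\sqrt{D\,\bar e(S,T)}+D\ \Big|\ X\Bigr)\le2\exp(-D/6).
\end{equation}
Closed balls in $\R^d$ have Vapnik--Chervonenkis dimension $d+1$. By the Sauer--Shelah lemma, they cut out at most $(|X(\rho)|+1)^{d+1}$ subsets of $X(\rho)$. Taking $D=L/2$ in \eqref{EqBernstein} and using $\sqrt{D\bar e}\le(D+\bar e)/2$ proves (ii).

There are at most $(2|X(\rho)|)^s$ pairs $(S,T)$ with $|S|+|T|=s$. Taking $D=sL$ bounds the failure probability in (iii) by
\[
2\sum_{s\ge1}\bigl(2|X(\rho)|\exp(-L/6)\bigr)^s,
\]
which is summable over large $\rho$.

For (iv), choose integers $m,C\ge2$ with $m>d/\beta$ and $C(\beta m-d)\ge dm+2$. Let $\rho\ge2$, and insert a vertex at $y$ with $|y|>\rho^C$. Its number of neighbours in $X(\rho)$ is Poisson with mean at most $K\rho^d|y|^{-\beta}$. By the Mecke equation, the expected number of vertices violating (iv) is therefore at most
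\[
\delta\int_{|y|>\rho^C}\bigl(K\rho^d|y|^{-\beta}\bigr)^m\,dy=O\bigl(\rho^{dm+C(d-\beta m)}\bigr)=O(\rho^{-2}).\qedhere
\]
\end{proof}

\end{document}
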